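# Optimal Splitting Algorithms for Common Solutions of Equilibrium and Inclusion Problems on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a common solution of a monotone equilibrium problem and a monotone inclusion can be approximated with $m$ resolvent evaluations, starting within distance $R$ of a solution. Over all Hadamard manifolds, the best residual that can be guaranteed is exactly $R\sqrt{m^m/(m+1)^{m+1}}$, and the double-backward method is optimal. The lower bound holds for every $m$ on one four-dimensional manifold of bounded curvature. It covers randomized methods that may solve arbitrary strictly monotone problems over either solution set. The order $R/\sqrt m$ is also unavoidable on positive definite matrices of size at least $5\sqrt m$. In hyperbolic space, by contrast, we construct a splitting algorithm with rate $R/\lfloor m/2\rfloor$, with no dependence on curvature or dimension.

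## 1. Introduction

The equilibrium problem of Fan [9] and Blum and Oettli [4] asks, for a bifunction $F:K\times K\to\mathbb R$ vanishing on the diagonal, for a point $x\in K$ with
$$F(x,y)\ge0,\qquad\forall y\in K.\tag{1.1}$$
The inclusion problem for a monotone operator $A$, which Rockafellar [16] treated by the proximal point method, asks for $x$ with
$$\mathbf 0\in A(x).\tag{1.2}$$
Their solution sets are denoted by $EP(F)$ and $A^{-1}(\mathbf 0)$.

Li et al. [12, 13] developed (1.2) on Hadamard manifolds, and Colao et al. [5] did the same for (1.1). In 2019, Khammahawong, Kumam and Chaipunya [11] considered the problem of finding
$$x\in\Omega:=EP(F)\cap A^{-1}(\mathbf 0).\tag{1.3}$$
They proved convergence of a relaxed double-backward method, which applies the two resolvents in turn. See Banert [2] for backward–backward splitting of convex functions.

Can any other use of the two resolvents do better? For two convex sets in Euclidean space the answer is yes. Alternating projections leave a gap of order $R/\sqrt m$ after $m$ steps; the worst case was computed numerically in [17] and analytically in [20]. Nesterov-type extrapolation [3] reduces the gap to $O(R/m)$. Euclidean lower bounds for proximal oracles are given in [18].

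On manifolds, Hamilton and Moitra [10] and Criscitiello and Boumal [7, 8] showed that negative curvature obstructs the acceleration of gradient methods. Tight bounds for Lipschitz minimization in hyperbolic space were recently obtained in [6, 19]. These results concern first-order oracles. They do not apply to resolvents, since a single resolvent with a large parameter nearly minimizes a convex function.

Motivated by these works, we study the least relative residual $\mathcal E_m(M)$ that can be guaranteed for (1.3) on $M$ with $m$ resolvent evaluations. It is defined in Section 3. Put
$$\varphi_m:=\max_{0\le\theta\le\pi/2}\sin\theta\cos^m\theta=\sqrt{\frac{m^m}{(m+1)^{m+1}}}\sim\frac1{\sqrt{em}}.$$
We prove the following.

- $\mathcal E_m(M)\le\varphi_m$ on every Hadamard manifold, with equality for all $m$ on an explicit four-dimensional manifold (Theorem 3.3).
- $\mathcal E_m(\mathbb H^n)\le1/\lfloor m/2\rfloor$ on every hyperbolic space (Theorem 3.4).
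- $\mathcal E_m(\mathbb P_n)\ge\min\{n/(38m),\,1/(8\sqrt m)\}$ on the positive definite matrices of size $n\ge4$ (Theorem 4.3).

The second result shows that the obstruction is absent from the spaces on which the earlier lower bounds are built. It may also be compared with the accelerated gradient method of [14], whose constants grow exponentially with $R$.

From [10, 7] we take the ideas of hiding a solution among rapidly diverging geodesics and of perturbing instances within the slack of strict convexity. Our construction uses flats that branch independently along several nearly parallel walls. The hard instances have $R$ large compared with the curvature scale.

Section 2 collects the tools. Section 3 presents the algorithms and main theorems. Section 4 treats feasibility, minimization and matrix problems.

## 2. Preliminaries

Throughout, $M$ is a finite-dimensional Hadamard manifold, and convexity means geodesic convexity. Write $x\#_sy=\exp_x(s\exp_x^{-1}y)$ for $0\le s\le1$, and $B(x,r)$ for a closed ball. The distance is convex on $M\times M$, and (see [1, 11])
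$$d^2(x,z)\ge d^2(x,y)+d^2(y,z)-2\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle,\tag{2.1}$$
$$d^2(z,x\#_sy)\le(1-s)d^2(z,x)+s\,d^2(z,y)-s(1-s)d^2(x,y).\tag{2.2}$$

The *mean* of $z_1,\dots,z_k$ with positive weights $w_1,\dots,w_k$ is defined recursively as $z\#_sz_k$, where $z$ is the mean of the first $k-1$ points and $s=w_k/\sum_jw_j$. In a flat it is the weighted average. It satisfies Jensen's inequality, and it moves by at most $\rho$ if each $z_j$ does.

A *problem* is a pair $(F,A)$ with $\Omega\neq\emptyset$. Here $F$ is a monotone bifunction on a closed convex set $K$, vanishing on the diagonal, and $A$ is a monotone vector field. We assume that the resolvents
$$J^1_\lambda x=\{z\in K:\lambda F(z,y)\ge\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle\ \ \forall y\in K\},\qquad J^2_\lambda x=\{z:\exp_z^{-1}x\in\lambda A(z)\}$$
are nonempty for all $x\in M$ and $\lambda>0$. They are single-valued and nonexpansive, with fixed point sets $EP(F)$ and $A^{-1}(\mathbf 0)$ [5, 13].

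**Lemma 2.1.** *Let $J_\lambda$ be either family of resolvents, $y=J_\lambda x$ and $y'=J_\mu x'$. Then*
$$\langle\exp_{y'}^{-1}x',\exp_{y'}^{-1}y\rangle\le\tfrac\mu\lambda\,d(x,y)\,d(y,y').\tag{2.3}$$
*Moreover, for $\omega\in\Omega$ and $p\in M$:*

(i) $\langle\exp_y^{-1}x,\exp_y^{-1}\omega\rangle\le0$ *and* $d^2(y,\omega)\le d^2(x,\omega)-d^2(x,y)$;

(ii) $d(y,J_\mu y)\le\frac\mu\lambda d(x,y)$;

(iii) $d(x,J_\lambda x)\le d(x,p)+2d(p,J_\lambda p)$.

*Proof.* In both cases monotonicity gives
$$\lambda^{-1}\langle\exp_y^{-1}x,\exp_y^{-1}y'\rangle+\mu^{-1}\langle\exp_{y'}^{-1}x',\exp_{y'}^{-1}y\rangle\le0,$$
which implies (2.3). For (i), use $J_\lambda\omega=\omega$ and (2.1). For (ii), take $x'=y$. For (iii), put $e=d(p,J_\lambda p)$ and $\rho=d(y,J_\lambda p)$. By (2.1) and (2.3),
$$d^2(x,J_\lambda p)\ge d^2(x,y)+\rho^2-2e\rho\ge d^2(x,y)-e^2.$$
Hence $d(x,y)\le d(x,J_\lambda p)+e\le d(x,p)+2e$. ∎

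**Lemma 2.2.** *Let $c$ be a smooth curve on a compact interval with $\|\nabla_{c'}c'\|\le1$. Let $r\ge0$ be smooth with $r''\le-1$. Then $\bigcup_tB(c(t),r(t))$ is compact and convex.*

*Proof.* Compactness is clear, and each ball is convex. Let $t_0<t_1$, and let $\gamma:[t_0,t_1]\to M$ be a geodesic with $\gamma(t_i)\in B(c(t_i),r(t_i))$. Put $\psi(t)=d(\gamma(t),c(t))$. Off the diagonal, $d$ is smooth and convex, with unit gradient in its second variable. Thus $\psi''\ge-1$ wherever $\psi>0$. It follows that $\psi-r$ is convex on each component of $\{\psi>r\}$ and vanishes at its ends. So this set is empty. ∎

**Definition 2.3.** An *auxiliary bifunction* is a map $G:M\times M\to\mathbb R$, vanishing on the diagonal, such that:

(G1) every nonempty compact convex set $C$ contains a point $y$ with $G(y,\cdot)\ge0$ on $C$;

(G2) for $x\ne y$, at least one of $G(x,\cdot)$ and $G(y,\cdot)$ is negative throughout the open segment $(x,y)$.

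By (G2), the point in (G1) is unique. We call it the *solution of $G$ on $C$*. We call $G$ *convex* if each $G(x,\cdot)$ is convex.

For a strictly convex $f:M\to\mathbb R$, the bifunction $f(y)-f(x)$ is auxiliary and convex. The choice $f=d^2(\cdot,z)$ gives the projection $P_Cz$. Strictly monotone bifunctions that are convex in the second variable satisfy (G2). Finally, $\langle V(x),\exp_x^{-1}y\rangle$ is auxiliary for every continuous strictly monotone vector field $V$; here (G1) is the existence theorem of [15].

**Definition 2.4.** Let $\alpha_1,\dots,\alpha_p$ be unit vectors in a Euclidean space $E$. Let $S(\alpha)$ be $E\times\mathbb R^p$ with the metric
$$|dx|^2+\sum_je^{2\langle\alpha_j,x\rangle}du_j^2.$$
A *$j$-slice* is obtained by fixing all $u_k$ with $k\ne j$. We say that $M$ *carries* $\alpha_1,\dots,\alpha_p$ if there is an isometric immersion $\Psi:S(\alpha)\to M$ with bounded second fundamental form whose restriction to every slice is totally geodesic.

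A $j$-slice is the product of $\alpha_j^\perp$ with a hyperbolic upper half-plane, whose horizontal coordinate is $u_j$ and whose height is $e^{-\langle\alpha_j,x\rangle}$. In particular, each $\Psi(E\times\{u\})$ is a flat in $M$.

## 3. Main Results

We measure accuracy by the residual
$$\operatorname{res}(x)=d(x,J_1^1x)+d(x,J_1^2x),$$
which vanishes exactly on $\Omega$.

A *method with $m$ calls* knows $M$, a point $x_0$ and a number $R$. It chooses $m$ triples $(i,\lambda,x)$, adaptively and possibly at random, receives the answers $J^i_\lambda x$, and outputs one of them. There is no other restriction on its computations. Define
$$\mathcal E_m(M)=\sup_{x_0,\,R>0}\ \inf_{\text{methods}}\ \sup_{(F,A)}\ \frac{\mathbb E\operatorname{res}(\text{output})}R,$$
where $(F,A)$ ranges over the problems with $x_0\in EP(F)$ and $d(x_0,\Omega)\le R$. The conventions on the starting point and the output each account for at most one call in our bounds (Remark 3.6).

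**Algorithm 3.1** (double-backward method). Fix $\Lambda\ge2$ and put $\lambda_k=\Lambda^{m+1-k}$. For $k=1,\dots,m$, let
$$x_k=J^2_{\lambda_k}x_{k-1}\quad(k\text{ odd}),\qquad x_k=J^1_{\lambda_k}x_{k-1}\quad(k\text{ even}).$$
Output $x_m$.

For the second algorithm, let $\langle\cdot,\cdot\rangle$ be the Minkowski product on $\mathbb R^{n,1}$, let $Q(X)=\langle X,X\rangle$, and let $\mathcal L$ be the open future cone. For $X\in\mathcal L$, put $\|X\|=\sqrt{-Q(X)}$ and $[X]=X/\|X\|\in\mathbb H^n$. Lift a map $J:\mathbb H^n\to\mathbb H^n$ to $\mathcal L$ by
$$\widehat JX=\|X\|\cosh\big(d([X],J[X])\big)\,J[X].$$

**Algorithm 3.2** (accelerated method on $\mathbb H^n$). Fix $\Lambda$, and put $\mu_k=\Lambda^{N+1-k}$, $X_0=0$ and $Z_0=x_0$. For $k=1,\dots,N$, let
$$W_k=X_{k-1}+Z_{k-1},\quad Y_k=\widehat{J^1_{\mu_k}}W_k,\quad X_k=\widehat{J^2_{\mu_k}}Y_k,\quad Z_k=X_k-X_{k-1}.$$
Output a point $[X_k]$ for which $d_k:=d([Y_k],[X_k])$ is smallest.

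Finally, let $M_*$ be $\mathbb R^4$ with the metric
$$dx_1^2+dx_2^2+e^{2x_1}du_1^2+e^{2f(x)}du_2^2,\qquad f(x)=\sqrt{1+\log^2(1+e^{x_1})+x_2^2}.\tag{3.1}$$

**Theorem 3.3.** *Let $m\ge1$.*

(a) *On every Hadamard manifold, Algorithm 3.1 gives $\operatorname{res}(x_m)\le\big(\varphi_m+(2m+1)/\Lambda\big)R$. Hence $\mathcal E_m(M)\le\varphi_m$.*

(b) *$M_*$ is a Hadamard manifold of bounded curvature, and $\mathcal E_m(M_*)=\varphi_m$. The lower bound uses only problems with compact $EP(F)$ and $A^{-1}(\mathbf 0)$. It persists if each call may instead request the solution of any auxiliary bifunction on either of these sets.*

**Theorem 3.4.** *On $\mathbb H^n$, suppose that $d(x_0,\Omega)\le R$. For large $\Lambda$, Algorithm 3.2 is well defined and its output has residual at most $R/N+o(1)$. The term $o(1)$ tends to zero as $\Lambda\to\infty$ at a rate depending only on $N$ and $R$. Hence $\mathcal E_m(\mathbb H^n)\le1/\lfloor m/2\rfloor$ for $m\ge2$.*

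Both of our lower bounds come from the following proposition.

**Proposition 3.5.** *Suppose that $M$ carries $\alpha_1,\dots,\alpha_p$. Let $v_1,v_2$ be unit vectors at angle $\theta$, with $v_i=\sum_{j\in I_i}w_{ij}\alpha_j$ and all $w_{ij}>0$. Put*
$$a_{ij}=\langle v_i,\alpha_j\rangle,\qquad a=\min_{i,\ 1\le j\le p}a_{ij},\qquad b=\max_{i,\ j\in I_i}a_{ij},\qquad q=a/b,$$
*and assume $a>0$. For $m\ge1$ and $\varepsilon\in(0,1)$, there are $x_0$, $R$ and a finite family of pairs $(C_1^\sigma,C_2^\sigma)$ of compact convex sets, with $x_0\in C_1^\sigma$ and $d(x_0,C_1^\sigma\cap C_2^\sigma)\le R$, having the following property.*

*Let a deterministic procedure make $m$ adaptive queries $(i,G)$, where $G$ is a convex auxiliary bifunction, and receive the solution of $G$ on $C_i^\sigma$. Then, for all but a fraction $\varepsilon$ of the indices $\sigma$, every answer $y\in C_i^\sigma$ satisfies*
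$$d(y,C^\sigma_{3-i})\ge(q^m\sin\theta-\varepsilon)R.$$
*If $I_1$ and $I_2$ are singletons, the bifunctions need not be convex.*

*Proof.* There are five steps.

**Step I. Choice of constants.**

Choose $\eta>0$ with $4m\eta/b<\min\{q^m,\varepsilon/4\}$. Put $t_0=1$. For $0\le\ell<m$, let $s_\ell$ be the largest multiple of $\eta$ not exceeding $at_\ell-2\eta$, and put $t_{\ell+1}=(s_\ell-\eta)/b$. Then $qt_\ell-4\eta/b<t_{\ell+1}<qt_\ell$. Since $q\le1$,
$$1=t_0>\dots>t_m>q^m-4m\eta/b>0.\tag{3.2}$$
In particular, every $s_\ell$ belongs to $\Sigma:=\eta\mathbb Z\cap[0,a-2\eta]$.

Let $\Delta_i=\eta/(2\sum_jw_{ij})$. Since $\sum_jw_{ij}\ge1$, we have $\Delta_i\le\frac12$. Put $\delta=\varepsilon/8$. Choose $h>0$ and an integer $D$ with
$$1/h\in\mathbb N,\qquad\delta(\Delta_i-h)\ge8h\quad(i=1,2),\qquad D\ge mp/(h\varepsilon).$$
The last parameter, $L\ge\max\{2/\delta,3/h\}$, will be taken large. Constants in $O(\cdot)$ do not depend on $L$.

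**Step II. Construction of curves.**

A *code* is an array $\sigma=(\sigma_{j,s})$ of digits in $\{1,\dots,D\}$, indexed by $1\le j\le p$ and $s\in\Sigma$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $t\in[0,2]$, define
$$c_i^\sigma(t)=\Psi(-Ltv_i,u(t)),\qquad u_j(t)=\sum_{s\in\Sigma}\sigma_{j,s}\,e^{Ls}\,\chi\Big(\frac{ta_{ij}-s}\eta\Big).$$
We claim that the following properties hold for large $L$.

(P1) $c_1^\sigma(0)=c_2^\sigma(0)$, and $x_0:=c_1^\sigma(1)$ does not depend on $\sigma$. For $\ell<m$, the restriction of $c_i^\sigma$ to $[t_\ell,2]$ depends only on the digits with $s>s_\ell$.

(P2) Each curve has covariant acceleration of norm less than $1$.

(P3) $\big|d(c_i^\sigma(t),c_{i'}^\sigma(t'))-L|tv_i-t'v_{i'}|\big|<1$ for all $i,i',t,t',\sigma$.

(P4) Let $\ell<m$ and $t\in h\mathbb Z\cap[0,t_{\ell+1}]$. For each $j\in I_i$, let $\sigma^j$ differ from $\sigma$ exactly in the digit $(j,s_\ell)$. Then there are $\kappa_j\in(0,1)$ such that
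$$d\Big(\Gamma\big(c_i^\sigma(t),(c_i^{\sigma^j}(t))_{j\in I_i}\big),\ c_i^\sigma(t+\Delta_i)\Big)<2,$$
where $\Gamma(y,(y_j))$ is the mean of the points $y\#_{\kappa_j}y_j$ with weights $w_{ij}$.

Property (P1) follows from the choice of $\chi$. For the others, put $u_j^\sigma=\sum_s\sigma_{j,s}e^{Ls}$ and $\bar c_i^\sigma(t)=\Psi(-Ltv_i,u^\sigma)$. The two curves $\bar c_i^\sigma$ are straight segments in one flat.

The summand with index $s$ contributes to $u_j-u_j^\sigma$, $u_j'$ or $u_j''$ only when $ta_{ij}\ge s+\eta$. Therefore
$$e^{-Lta_{ij}}\big(|u_j(t)-u_j^\sigma|+|u_j'(t)|+|u_j''(t)|\big)=O(e^{-L\eta}).\tag{3.3}$$
Since $\partial_{u_j}$ has length $e^{-Lta_{ij}}$ at $x=-Ltv_i$, we obtain
$$d(c_i^\sigma(t),\bar c_i^\sigma(t))=O(e^{-L\eta}).\tag{3.4}$$
This proves (P3).

With $x(t)=-Ltv_i$, the acceleration in $S(\alpha)$ is
$$-\sum_je^{2\langle\alpha_j,x\rangle}(u_j')^2\alpha_j+\sum_j\big(u_j''+2\langle\alpha_j,x'\rangle u_j'\big)\partial_{u_j}.$$
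By (3.3), its norm is $O(Le^{-L\eta})$. The second fundamental form of $\Psi$ is bounded and vanishes on $(x',x')$, so its contribution obeys the same bound. This proves (P2).

For (P4), observe that $\bar c_i^\sigma(t)$ and $\bar c_i^{\sigma^j}(t)$ lie in one hyperbolic half-plane of a $j$-slice, at the common height $H_0=e^{Lta_{ij}}$. Since $ta_{ij}\le t_{\ell+1}b=s_\ell-\eta$, their horizontal separation is at least $e^{L\eta}H_0$. For large $L$, the semicircle joining them thus has radius $\varrho\ge H_1:=e^{L\eta/2}H_0$. Starting from $\bar c_i^\sigma(t)$, it first reaches height $H_1$ after a horizontal displacement
$$\sqrt{\varrho^2-H_0^2}-\sqrt{\varrho^2-H_1^2}\le H_1.$$
Let $\kappa_j$ be the parameter of that point. The point is within distance $1$ of
$$\Psi\big(-Ltv_i-\tfrac12L\eta\,\alpha_j,\ u^\sigma\big).$$
These last points lie in one flat, and their mean with weights $w_{ij}$ is $\bar c_i^\sigma(t+\Delta_i)$. The map $\Gamma$ is $1$-Lipschitz for the maximum distance, so (3.4) gives (P4).

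Fix such an $L$. The rest of the proof uses only (P1)–(P4) and the fact that $M$ is a Hadamard manifold.

**Step III. Construction of the sets.**

Put $r(t)=\delta L(t-t^2/4)$ and
$$C_i^\sigma[t]=\bigcup_{t\le t'\le2}B(c_i^\sigma(t'),r(t')),\qquad C_i^\sigma=C_i^\sigma[0],\qquad R=L+1.$$
These sets are compact and convex by (P2) and Lemma 2.2. By (P1) and (P3), $x_0\in C_1^\sigma$ and $d(x_0,C_1^\sigma\cap C_2^\sigma)\le R$.

The function $r$ is increasing and at most $\delta L$, and $r'\ge\delta L/4$ on $[0,\frac32]$. By the choice of $h$ and $L$,
$$r(t+\Delta_i)\ge r(t+h)+Lh+3,\qquad0\le t\le1.\tag{3.5}$$

**Step IV. A single query makes little progress.**

Fix $\ell<m$. An *$\ell$-class* is the set of all codes with prescribed digits for $s>s_\ell$. Fix such a class and a query $(i,G)$, and let $y^\sigma$ be the solution of $G$ on $C_i^\sigma$. We claim that
$$y^\sigma\in C_i^\sigma[t_{\ell+1}]\quad\text{for all but a fraction }p/(hD)\text{ of the class.}\tag{3.6}$$

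Let $\tau^\sigma$ be the largest $t$ with $y^\sigma\in B(c_i^\sigma(t),r(t))$. Call $\sigma$ *exceptional* if $\tau^\sigma<t_{\ell+1}$. Write $\sigma\to\sigma'$ if $y^\sigma=y^{\sigma'}$, or if $G(y^\sigma,\cdot)<0$ on $(y^\sigma,y^{\sigma'})$. By (G2), any two codes are joined by an arrow in at least one direction.

For $j\in I_i$, partition the class into lines of $D$ codes that differ only in the digit $(j,s_\ell)$. Divide the exceptional codes of each line into at most $1/h$ groups according to $\lfloor\tau^\sigma/h\rfloor$. In each group, at most one code has no arrow to another member. Discard all such codes, for every $j\in I_i$. At most a fraction $p/(hD)$ of the class is discarded, so it suffices to show that no exceptional code remains.

Suppose that $\sigma$ remains. For each $j\in I_i$, choose $\sigma^j\neq\sigma$ in its group with $\sigma\to\sigma^j$. Put $t=h\lfloor\tau^\sigma/h\rfloor$. By (P3), each $\sigma'$ among $\sigma$ and the $\sigma^j$ satisfies
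$$d(y^{\sigma'},c_i^{\sigma'}(t))\le r(t+h)+Lh+1.$$
Take $\Gamma$ from (P4), and let $z=\Gamma(y^\sigma,(y^{\sigma^j}))$. By (3.5),
$$d(z,c_i^\sigma(t+\Delta_i))\le r(t+h)+Lh+3\le r(t+\Delta_i).\tag{3.7}$$
In particular, $z\in C_i^\sigma$.

If all $y^{\sigma^j}$ equal $y^\sigma$, then $z=y^\sigma$. Now (3.7) gives $\tau^\sigma\ge t+\Delta_i>t+h$, which is impossible.

Otherwise, $G(y^\sigma,\cdot)$ is nonpositive at all the points $y^\sigma\#_{\kappa_j}y^{\sigma^j}$ and negative at one of them. Hence $G(y^\sigma,z)<0$. This is immediate if $I_i$ is a singleton, and it follows from Jensen's inequality if $G$ is convex. It contradicts the definition of $y^\sigma$, and (3.6) is proved.

**Step V. Adaptive queries.**

Call $\sigma$ *$\ell$-good* if, for each $1\le k\le\ell$, the answer to the $k$-th query $(i,G)$ lies in $C_i^\sigma[t_k]$. Such an answer is also the unique solution of $G$ on $C_i^\sigma[t_k]$.

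By (P1), these truncated sets are the same for all codes in an $\ell$-class. Induction on $k$ shows that all $\ell$-good codes in one $\ell$-class receive the same first $\ell$ answers. They therefore lead to the same next query. By (3.6), at most a fraction $p/(hD)$ of all codes are $\ell$-good but not $(\ell+1)$-good. Thus all but a fraction $mp/(hD)\le\varepsilon$ are $m$-good.

For an $m$-good code, each answer $y$ lies within $\delta L$ of some $c_i^\sigma(t)$ with $t\ge t_m$. Since $|tv_i-t'v_{3-i}|\ge t\sin\theta$ for every $t'$, (P3) and (3.2) yield
$$d(y,C_{3-i}^\sigma)\ge Lt_m\sin\theta-2\delta L-1\ge L(q^m\sin\theta-\varepsilon/2)-1\ge(q^m\sin\theta-\varepsilon)R.$$
This completes the proof. ∎

*Proof of Theorem 3.3.*

**Step I. The upper bound.**

Take $\omega\in\Omega$ with $d(x_0,\omega)\le R$. Define $x_{m+1}$ by one further step, with $\lambda_{m+1}=1$. Put $g_k=d(x_k,x_{k+1})$ and $r_k=d(x_k,\omega)$. By Lemma 2.1(i),
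$$r_{k+1}^2\le r_k^2-g_k^2.\tag{3.8}$$
We may assume $r_m>0$, since otherwise $\operatorname{res}(x_m)=0$.

Let $0\le k<m$, and let $J$ be the resolvent used at step $k+2$. Then $d(x_k,Jx_k)\le e:=R/\Lambda^2$. This follows from $x_0\in EP(F)$ if $k=0$, and from Lemma 2.1(ii) otherwise.

Put $s=g_k^2/r_k^2$ and $p=x_k\#_s\omega$. By (2.2),
$$d^2(x_{k+1},p)\le(1-s)g_k^2+sr_{k+1}^2-s(1-s)r_k^2=g_k^2r_{k+1}^2/r_k^2.$$
Nonexpansiveness gives $d(Jp,x_k)\le sr_k+e$ and $d(Jp,\omega)\le(1-s)r_k$. Using (2.2) again,
$$d^2(p,Jp)\le(1-s)(2sr_ke+e^2)\le Re/2+e^2\le R^2/\Lambda^2.$$
Lemma 2.1(iii) now gives
$$g_{k+1}\le g_kr_{k+1}/r_k+2R/\Lambda.$$

Divide by $r_{k+1}\ge r_m$ and sum. We find that $\rho:=(g_m-2mR/\Lambda)/r_m$ satisfies $\rho\le g_k/r_k$ for all $k\le m$. If $\rho>0$, then (3.8) gives $\rho r_m\le R\rho(1-\rho^2)^{m/2}\le R\varphi_m$. So in every case $g_m\le R\varphi_m+2mR/\Lambda$. Finally, $\operatorname{res}(x_m)\le g_m+R/\Lambda$ by Lemma 2.1(ii). This proves (a).

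**Step II. The manifold $M_*$.**

A metric $|dx|^2+e^{2f_1(x)}du_1^2+e^{2f_2(x)}du_2^2$ on $\mathbb R^4$ is complete. Its curvature operator is block diagonal, because the reflections $u_j\mapsto-u_j$ are isometries. By the warped product formulas, the blocks are
$$0,\qquad-(\operatorname{Hess}f_j+df_j\otimes df_j)\quad(j=1,2),\qquad-\langle\nabla f_1,\nabla f_2\rangle.$$
The function $f$ in (3.1) is convex, has bounded first and second derivatives, and satisfies $\partial_1f\ge0$. Hence $M_*$ is a Hadamard manifold of bounded curvature.

Choose $\theta\in(0,\pi/2)$ with $\sin^2\theta=1/(m+1)$, and put $\alpha_1=(1,0)$ and $\alpha_2=(\cos\theta,\sin\theta)$. The same formulas show that $S(\alpha)$ is a Hadamard manifold. Its slices are fixed sets of reflections, so it carries $\alpha_1,\alpha_2$ with $\Psi$ the identity. Take $v_i=\alpha_i$ and $I_i=\{i\}$. Then $q=\cos\theta$ and $q^m\sin\theta=\varphi_m$.

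Fix the curves constructed in Proposition 3.5 for these data. We transfer them to $M_*$. The substitution
$$(x,u_1,u_2)\mapsto\big(x+\nu\alpha_2,\ e^{-\nu\cos\theta}u_1,\ e^{-f(\nu\alpha_2)}u_2\big)$$
pulls (3.1) back to a metric $\mathsf g_\nu$ with $f_1=x_1$ and $f_2=f(x+\nu\alpha_2)-f(\nu\alpha_2)$. As $\nu\to\infty$, $f_2$ tends to $\langle\alpha_2,x\rangle$ smoothly on compact sets. So $\mathsf g_\nu$ tends to the metric of $S(\alpha)$ in the same sense.

All these metrics are Hadamard. Their connections, their exponential maps and the inverses of these maps therefore converge locally uniformly. Property (P1) does not involve the metric, while (P2)–(P4) are strict inequalities over compact or finite parameter sets. Thus the same curves satisfy (P1)–(P4) for $\mathsf g_\nu$ when $\nu$ is large. Since $\mathsf g_\nu$ is isometric to (3.1), the conclusion of Proposition 3.5 holds on $M_*$, for arbitrary auxiliary bifunctions.

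**Step III. From sets to problems.**

Given $C_i=C_i^\sigma$ and $\mu>0$, put
$$\phi_i=\tfrac\mu2d^2(\cdot,C_i),\qquad K=M,\qquad F(x,y)=\phi_1(y)-\phi_1(x),\qquad A=\operatorname{grad}\phi_2.$$
Then $EP(F)=C_1$, $A^{-1}(\mathbf 0)=C_2$, and
$$J_\lambda^ix=x\#_{\lambda\mu/(1+\lambda\mu)}P_{C_i}x,\qquad\operatorname{res}(x)=\tfrac\mu{1+\mu}\big(d(x,C_1)+d(x,C_2)\big).$$
Each resolvent call can thus be simulated by one projection query. Its answer $y$ lies on the segment from $x$ to $P_{C_i}x$, so $P_{C_i}y=P_{C_i}x$. Consequently
$$d(y,C_1)+d(y,C_2)\ge d(P_{C_i}x,C_{3-i}).$$

Fix the random choices of a method and average over $\sigma$. By Proposition 3.5, the average residual of its output is at least
$$\tfrac\mu{1+\mu}(1-\varepsilon)(q^m\sin\theta-\varepsilon)R.\tag{3.9}$$
Averaging also over the random choices, we find one $\sigma$ for which the expected residual is at least (3.9). Letting $\varepsilon\to0$ and $\mu\to\infty$ proves (b). ∎

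*Proof of Theorem 3.4.* By rescaling, we may take the curvature to be $-1$. Fix $\omega\in\Omega$ with $d(x_0,\omega)\le R$. We use the reverse triangle inequality $\|X+Y\|\ge\|X\|+\|Y\|$ on $\mathcal L$, and the identity $-\langle X,\omega\rangle=\|X\|\cosh d([X],\omega)$.

**Step I. Properties of the lifted resolvents.**

Let $x=[X]$, $y=Jx$ and $t=d(x,y)$. Then
$$X-\widehat JX=\|X\|\tfrac{\sinh t}t\exp_y^{-1}x.$$
This vector is orthogonal to $\widehat JX$, and $Q(X-\widehat JX)=\|\widehat JX\|^2\tanh^2t$. For $z\in\mathbb H^n$ and $t'=d(y,z)$, we also have
$$\langle\exp_y^{-1}x,z\rangle=\tfrac{\sinh t'}{t'}\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle.$$
Lemma 2.1(i) therefore gives $\langle X-\widehat JX,\omega\rangle\le0$. Since $\|\widehat JX\|\ge\|X\|$, the lifted resolvents preserve
$$\mathcal K=\{X\in\mathcal L:\|X\|\ge\tfrac12,\ -\langle X,\omega\rangle\le N\cosh R\}.$$
On $\mathcal K$, both $\|X\|$ and $d([X],\omega)$ are bounded in terms of $N$ and $R$.

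Put $U_k=W_k-Y_k$ and $V_k=Y_k-X_k$, with $Y_0=V_0=0$. If $W_1,\dots,W_k\in\mathcal K$, then (2.3) and $\mu_k/\mu_{k-1}=1/\Lambda$ give
$$\langle U_k,Y_{k-1}\rangle\le o(1),\qquad\langle V_k,X_{k-1}\rangle\le o(1).\tag{3.10}$$
For $k=1$ both products are zero.

**Step II. An invariant.**

We show by induction that, for large $\Lambda$,
$$Z_k\in\mathcal L,\qquad-\langle Z_k,\omega\rangle\le\cosh R,\qquad Q(Z_k)+Q(V_k)\le-1+o(1).\tag{3.11}$$
This holds for $k=0$. Suppose that it holds for all indices below $k$. Then $W_k$ is a sum of $k$ of the earlier vectors $Z_j$, so $W_k\in\mathcal K$. The second assertion follows from $Z_k=Z_{k-1}-U_k-V_k$.

By orthogonality, $Q(X_k)=Q(W_k)-Q(U_k)-Q(V_k)$. Hence
$$Q(Z_k)=Q(Z_{k-1})-Q(U_k)-Q(V_k)+2\langle U_k+V_k,X_{k-1}\rangle.\tag{3.12}$$
We claim that
$$2\langle U_k,X_{k-1}\rangle\le Q(U_k)+Q(V_{k-1})+o(1).\tag{3.13}$$
This is clear if the left side is nonpositive. Otherwise $k\ge2$, and $U_k+V_{k-1}$ has positive product with $X_{k-1}$ and nonpositive product with $\omega$. It is then orthogonal to a vector of $\mathcal L$, so $Q(U_k+V_{k-1})\ge0$. Using $X_{k-1}=Y_{k-1}-V_{k-1}$ and (3.10), we obtain
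$$2\langle U_k,X_{k-1}\rangle\le-2\langle U_k,V_{k-1}\rangle+o(1)\le Q(U_k)+Q(V_{k-1})+o(1).$$

Together, (3.10), (3.12) and (3.13) give the third assertion of (3.11). In particular, $Z_k$ is timelike. If $-Z_k\in\mathcal L$, then $X_{k-1}=X_k-Z_k$ would satisfy $\|X_{k-1}\|>\|X_k\|\ge\|W_k\|>\|X_{k-1}\|$, where $\|0\|=0$. Thus $Z_k\in\mathcal L$.

**Step III. The rate.**

By (3.11), there is $\kappa=1-o(1)$ with
$$\|Z_k\|^2\ge\kappa^2+\|X_k\|^2\tanh^2d_k,\qquad1\le k\le N.$$
Put $d_*=\min_kd_k$ and $S_k=\sum_{j=1}^k\|Z_j\|$, so that $S_k\le\|X_k\|$. Define $\psi_k\ge0$ by $\kappa\sinh\psi_k=S_k\tanh d_*$. Then $\psi_0=0$ and $\|Z_k\|\ge\kappa\cosh\psi_k$. It follows that
$$0\le\sinh\psi_{k-1}\le\sinh\psi_k-\tanh d_*\cosh\psi_k=\frac{\sinh(\psi_k-d_*)}{\cosh d_*}.$$
Hence $\psi_k\ge\psi_{k-1}+d_*$, and
$$\kappa\cosh(Nd_*)\le\|Z_N\|\le-\langle Z_N,\omega\rangle\le\cosh R.$$
So $d_*\le R/N+o(1)$.

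By Lemma 2.1(ii), $J_1^1$ moves $[Y_k]$ by $o(1)$, and $J_1^2$ moves $[X_k]$ by $o(1)$. Lemma 2.1(iii) then gives $\operatorname{res}([X_k])\le d_k+o(1)$. The algorithm uses $2N$ calls, and the proof is complete. ∎

**Remark 3.6.** If $x_0\notin EP(F)$, replace it by $J^1_{\Lambda^{m+1}}x_0$ at the cost of one call. The proof of Theorem 3.3(a) is unchanged. If a method may output an arbitrary point $x$, our lower bounds hold with $m+1$ in place of $m$. Indeed, one can append the query $P_{C_1}x$ and use $d(x,C_1)+d(x,C_2)\ge d(P_{C_1}x,C_2)$.

**Remark 3.7.** The algorithm of [11] has the optimal order. Its iteration is $u_k=J^2_{\lambda_k}x_k$, $z_k=J^1_{r_k}(x_k\#_{\alpha_k}u_k)$, $x_{k+1}=x_k\#_{\beta_k}z_k$. Step III of the convergence proof in [11] gives
$$d^2(x_{k+1},\omega)\le d^2(x_k,\omega)-\alpha_k\beta_kd^2(x_k,u_k)-\beta_k(1-\beta_k)d^2(x_k,z_k).$$
Under the parameter conditions of [11], Lemma 2.1(ii) and (iii) bound $\operatorname{res}(x_k)$ by a constant times $d(x_k,u_k)+d(x_k,z_k)$. Summation gives $\min_{k<m}\operatorname{res}(x_k)=O(R/\sqrt m)$.

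## 4. Applications

### 4.1. Feasibility and minimization problems

Let $C_1,C_2$ be closed convex sets with $x_0\in C_1$ and $d(x_0,C_1\cap C_2)\le R$. Take $F\equiv0$ on $K=C_1$, and let $A$ be the normal cone of $C_2$. The resolvents are then the projections for every parameter, so the error terms in $\Lambda$ disappear. Theorems 3.3 and 3.4 and their proofs give the following.

**Corollary 4.1.** *On every Hadamard manifold, $m$ alternating projections give*
$$d(x_m,C_1)+d(x_m,C_2)\le\varphi_mR.$$
*On $M_*$, no randomized method with $m$ projections guarantees a smaller constant for all $x_0$ and $R$. On $\mathbb H^n$, Algorithm 3.2 gives the bound $R/N$ with $2N$ projections.*

One projection onto $C_i$ determines the value, a subgradient and every proximal point of $d(\cdot,C_i)$ at the queried point. In view of Remark 3.6, we also obtain a bound for minimization.

**Corollary 4.2.** *For $m\ge1$ and $\varepsilon>0$, there are $x_0\in M_*$ and $R>0$ with the following property. For every randomized method that makes $m$ proximal calls to $f_1$ or $f_2$ and outputs any point $x$, there are $1$-Lipschitz convex functions $f_1,f_2$ with a common minimizer in $B(x_0,R)$ such that*
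$$\mathbb E\,(f_1+f_2)(x)-\min(f_1+f_2)\ge(\varphi_{m+1}-\varepsilon)R.$$

### 4.2. Problems on positive definite matrices

Let $\mathbb P_n$ be the Hadamard manifold of real positive definite $n\times n$ matrices, with the affine-invariant metric $\langle X,Y\rangle_P=\frac12\operatorname{tr}(P^{-1}XP^{-1}Y)$.

**Theorem 4.3.** *For $n\ge4$ and $m\ge1$,*
$$\min\Big\{\frac n{38m},\frac1{8\sqrt m}\Big\}\le\mathcal E_m(\mathbb P_n)\le\frac1{\sqrt{em}}.$$
*The lower bound persists if each call may request the solution of a convex auxiliary bifunction on either solution set.*

*Proof.* The upper bound follows from Theorem 3.3(a), since $\varphi_m^2<1/(em)$.

Let $k$ be the largest even integer not exceeding $\min\{n,5\sqrt m\}$. Then $k\ge4$ and $k\ge\frac23\min\{n,5\sqrt m\}$. Let $\mathbf e_0,\dots,\mathbf e_{n-1}$ be the standard basis of $E=\mathbb R^n$. For $j\in\mathbb Z/k\mathbb Z$, let $j'$ be the even member and $j''$ the odd member of $\{j,j+1\}$, represented in $\{0,\dots,k-1\}$. Put
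$$\alpha_j=\frac{\mathbf e_{j'}-\mathbf e_{j''}}{\sqrt2},\qquad N(u)=I+\sum_ju_j\mathbf e_{j'}\mathbf e_{j''}^{\top},\qquad\Psi(x,u)=N(u)\,e^{-\sqrt2\operatorname{diag}x}\,N(u)^{\top}.$$

No index is both even and odd, so $N(u+u')=N(u)N(u')$. Congruences are isometries, and it therefore suffices to compute the induced metric at $u=0$. There the coordinate vectors are orthogonal, each $\partial_{x_l}\Psi$ has norm $1$, and $\partial_{u_j}\Psi$ has squared norm $e^{\sqrt2(x_{j'}-x_{j''})}=e^{2\langle\alpha_j,x\rangle}$. Thus $\Psi$ is an isometric immersion of $S(\alpha)$.

The image of $\Psi$ is an orbit of the group of matrices $N(u)e^{\operatorname{diag}x}$, so its second fundamental form is bounded. The image of a $j$-slice is congruent to the set of positive definite matrices whose off-diagonal entries vanish outside the block $\{j',j''\}$. This set is totally geodesic. Hence $\mathbb P_n$ carries the vectors $\alpha_j$.

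Their Gram matrix has $1$ on the diagonal, $\frac12$ at cyclically adjacent positions, and $0$ elsewhere. Put $\varsigma=\sin(\pi/k)$ and $\xi_j=(-1)^j\cos(2\pi j/k)$. The constant vector and $\xi$ are orthogonal eigenvectors with eigenvalues $2$ and $2\varsigma^2$, and $\sum_j\xi_j^2=k/2$. Let
$$\beta=\min\Big\{1,\frac1{4m\varsigma^2}\Big\},\qquad V_\pm=\sum_j(1\pm\beta\xi_j)\alpha_j.$$
The coefficients are nonnegative, and
$$\langle V_\pm,\alpha_j\rangle=2(1\pm\beta\varsigma^2\xi_j),\qquad|V_\pm|^2=k(2+\beta^2\varsigma^2),\qquad\langle V_+,V_-\rangle=k(2-\beta^2\varsigma^2).$$

Apply Proposition 3.5 to the unit vectors in the directions $V_\pm$. We have
$$q\ge\frac{1-\beta\varsigma^2}{1+\beta\varsigma^2}\ge1-\frac1{2m},$$
so $q^m\ge\frac12$. Also $\tan(\theta/2)=\beta\varsigma/\sqrt2\le\frac12$, which gives $\sin\theta\ge\beta\varsigma$. Since $2/k\le\varsigma\le\pi/k$ and $k^2\le25m<8\pi m$,
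$$q^m\sin\theta\ge\frac12\min\Big\{\varsigma,\frac1{4m\varsigma}\Big\}\ge\min\Big\{\frac1k,\frac k{8\pi m}\Big\}=\frac k{8\pi m}\ge\frac{\min\{n,5\sqrt m\}}{12\pi m}.$$
The theorem now follows from (3.9), because $12\pi<38$. ∎

Thus the double-backward method is optimal up to an absolute constant on $\mathbb P_n$ whenever $n\ge5\sqrt m$. We do not know whether $n/m$ is the correct order for smaller $n$.
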